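# Newton's Method Learns Barron Functions from O(d) Samples in the Overparameterized Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian of the squared loss of a neural network (NN) is the sum of the Gauss–Newton matrix and an indefinite residual term. In the known infinite-width limit of the regularized Newton method, the damping dominates this term and training reduces to a kernel method. We ask what the residual term contributes to generalization when the damping is lowered almost as far as positive definiteness allows. For shallow ReLU networks we give a damping rule, consisting of one trace equation, under which every Newton step acts as a step of matching pursuit over all possible neurons. With a fresh batch at each step, the method learns every function of Barron norm at most one to accuracy $\varepsilon$ from $d\cdot\mathrm{poly}(1/\varepsilon)$ samples, on the sphere or the hypercube of dimension $d\ge\mathrm{poly}(1/\varepsilon)$. The dependence on $d$ is optimal. In the same limit, the Gauss–Newton method needs $d^{\Omega(1/\varepsilon)}$ samples on the hypercube, whatever its damping. Yet both methods train lazily: each neuron's displacement vanishes, the tangent kernel stays constant, and the NN agrees with its linearization at initialization.

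## 1 Introduction

Second-order methods for wide NNs are usually compared by how quickly they reduce the training loss. Much less is known about which functions they learn. Riedl, Spiliopoulos and Sirignano [1] recently derived the overparameterized limit of the regularized Newton method. Their main obstacle is the indefinite part of the Hessian, and their damping makes it negligible. As a result, Newton and Gauss–Newton have the same limit, which is a spectral filter of the neural tangent kernel (NTK). This raises the question of whether the term that distinguishes the two methods has any statistical value at infinite width. We show that it can reduce the sample complexity from superpolynomial to nearly linear in the dimension.

We use the NN of [1] with the ReLU activation $\sigma(t)=\max(t,0)$,

$$
f^N_\theta(x)=\frac1{N^\beta}\sum_{i=1}^N c^i\sigma(w^i\cdot x+\eta^i),\qquad x\in\mathbb R^d,\quad \beta\in(1/2,1). \tag{1}
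$$

Step $k$ uses a batch $(x_k^m,y_k^m)_{m=1}^M$ with loss $L_k^N(\theta)=\frac1{2M}\sum_m(y_k^m-f^N_\theta(x_k^m))^2$. Its Hessian at the iterate $\theta_k$ is $G_k+S_k$, where $G_k\succeq0$ is the Gauss–Newton matrix and

$$
S_k=-\frac1M\sum_{m=1}^M\big(y_k^m-f^N_{\theta_k}(x_k^m)\big)\nabla^2_\theta f^N_{\theta_k}(x_k^m).
$$

Derivatives are computed with $\sigma'=1_{(0,\infty)}$ and $\sigma''=0$, as in automatic differentiation. This gives the true Hessian wherever no preactivation is zero. The regularized Newton method with step size one is

$$
\theta_{k+1}=\theta_k+z_k,\qquad (\gamma_k^N\mathrm{Id}+G_k+S_k)\,z_k=-\nabla_\theta L_k^N(\theta_k). \tag{2}
$$

Deleting $S_k$ gives the Gauss–Newton method.

The analysis in [1] takes $\gamma_k^N=\gamma N^{1-2\beta}$ and works under conditions that ensure $\gamma^N_k\ge2\|S_k\|_{\rm op}$. We instead define $\gamma_k^N$ as the unique solution $\gamma\in(\|S_k\|_{\rm op},2\|S_k\|_{\rm op})$ of

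$$
\frac1N\operatorname{tr}\Big(\gamma(\gamma\,\mathrm{Id}+S_k)^{-1}-2\,\mathrm{Id}\Big)_+=\frac dM, \tag{3}
$$

where $(\cdot)_+$ is the positive part of a symmetric matrix. We call (3) *edge damping*. If $S_k=0$, we set $z_k=0$.

**Contributions.** We prove the following results.

- *Label-dependent limit.* As $N\to\infty$, each step of (2)–(3) interpolates the current residual with an explicit kernel that depends on that residual. The NN remains linear around its initialization (Theorem 7).
- *Newton steps as matching pursuit.* In high dimension, one step lowers the squared population error by a fixed fraction of the largest squared correlation between the residual and a gated neuron, up to a small error (Proposition 5).
- *Sample complexity.* The unit Barron ball is learned from $d\cdot\mathrm{poly}(1/\varepsilon)$ samples, also under bounded label noise (Theorem 4 and Corollary 8).
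- *Separation from Gauss–Newton.* Parities of order $q$ are learned from $d\cdot\mathrm{poly}(q)$ samples. Gauss–Newton with any damping, and Newton with the damping of [1], need order $\binom dq$ samples (Theorem 9(a)).
- *Necessity of edge damping.* With damping $(1+\delta)\|S_k\|_{\rm op}$, for any fixed $\delta>0$, the same batches teach Newton's method only an affine function as $d\to\infty$ (Theorem 9(b)).

**Organization of the paper.** Section 2.1 lists the assumptions and Section 2.2 computes the Newton step. Section 2.3 analyzes the limit dynamics, Section 2.4 justifies the limit, and Section 2.5 compares sample complexities. Section 3 discusses limitations. The proofs are in Appendix A.

**Related works.** We know of no earlier sample complexity separation between Newton and Gauss–Newton in the lazy regime [2, 3]. The closest work is [1], from which we take the scaling and the block-diagonal plus low-rank reduction of the Newton system.

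*Second-order methods.* Gauss–Newton has been analyzed in the kernel regime [4] and in the mean-field regime [5]. Reasons for its empirical advantage over Newton's method are studied in [6]. The role of the residual term in sharpness regularization is studied in [7].

*Beyond kernels.* Our lower bound for Gauss–Newton uses the standard dimension argument [8, 9]; see also [10]. Improvements over the NTK are obtained in [11, 12] by letting the quadratic Taylor term contribute to the output. In our setting that contribution vanishes, and second derivatives act only through the choice of the step. Label-dependent kernels are constructed by hand in [13].

*Greedy methods.* Barron functions are known to be learnable from polynomially many samples by convex methods with an oracle that finds the best neuron [14]. The associated optimization problem is hard in general [15]. Gated ReLU dictionaries appear in convex reformulations of NNs [16], and matching pursuit is due to [17]. Our new finding is that the linear solve in (2) supplies the greedy selection. The last step of our convergence proof is the argument of DeVore and Temlyakov [18].

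*Other ingredients.* The nonlinear part of an inner-product kernel is known to act as a ridge in high dimension [10, 19]. Locating a shift through the trace of a resolvent resembles the barrier method of [20].

**Notation.** Put $\tilde x=(x,1)$ and $u=(w,\eta)$, and define

$$
1_u(x)=1\{u\cdot\tilde x>0\},\qquad \sigma_u(x)=\sigma(u\cdot\tilde x),\qquad \psi_{u,v}(x)=1_u(x)\,v\cdot\tilde x .
$$

The gradient of one neuron is the row vector $s_{(c,u)}(x)=(\sigma_u(x),\,c\,1_u(x)\tilde x^\top)$. The inputs of a batch are denoted by $\mathbf x$, and $f(\mathbf x)\in\mathbb R^M$ is the vector of values of $f$. We write $\langle a,b\rangle_M=a\cdot b/M$, with norm $\|\cdot\|_M$, and apply both to functions through their values on the batch. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$, where $\pi$ is the input law. The orthogonal projection of $L^2(\pi)$ onto the affine functions is $P$, and $|\cdot|$ is the Euclidean norm.

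## 2 Generalization analysis of Newton's method in the infinite-width limit

### 2.1 Assumptions

**Assumption 1 (Initialization).** The neurons $\theta_0^i=(c_0^i,w_0^i,\eta_0^i)$ are i.i.d. and independent of the data. Their three components are independent. The weight $c_0^i$ is bounded with mean zero and variance one, $w_0^i\sim\mathcal N(0,\mathrm{Id}/d)$, and $\eta_0^i\sim\mathcal N(0,1)$. We write $\mu$ for the law of $u=(w,\eta)$.

For a function on the sphere $\{|x|^2=d\}$, we use the following version of the Barron norm, together with its dual:

$$
\|f\|_{\mathcal G}=\inf\Big\{\|m\|_{\rm TV}: f=\int_{|v|\le1}\psi_{u,v}\,m(du,dv)\Big\},\qquad \|f\|_*=\sup_{u,\,|v|\le1}\langle f,\psi_{u,v}\rangle .
$$

The dictionary contains ReLU neurons, constants and indicators of half-spaces. Hence:

- $\sum_ja_j\sigma_{u_j}$ has $\mathcal G$-norm at most $\sum_j|a_j||u_j|$.
- $\sum_ja_j\tanh(u_j\cdot\tilde x)$ has $\mathcal G$-norm at most $3\sum_j|a_j|$, for arbitrary $u_j$.
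- On $\{\pm1\}^d$, a parity of $q$ coordinates agrees with a step function of their sum that has $q$ jumps of size two. That function has $\mathcal G$-norm at most $2q+1$.

**Assumption 2 (Data).** All samples $(x_k^m,y_k^m)$ are i.i.d. copies of a pair $(x,y)$ such that, for a constant $\Lambda$:

- **B1.** The input $x\sim\pi$ satisfies $|x|^2=d$, $\mathbb Ex=0$ and $\mathbb Exx^\top=\mathrm{Id}$. Each $v\cdot x$ has sub-Gaussian norm at most $\Lambda|v|$, and $\operatorname{Var}(x^\top Ax)\le\Lambda\|A\|_{\rm F}^2$ for all symmetric $A$.
- **B2.** The label is $y=f^\dagger(x)+\omega$, where $\|f^\dagger\|_{\mathcal G}\le1$, $|\omega|\le1$ and $\mathbb E[\omega\mid x]=0$.

The uniform laws on the sphere and on $\{\pm1\}^d$ satisfy B1 with an absolute constant $\Lambda$. Under B1,

$$
\|f\|\le\|f\|_{\mathcal G},\qquad \|f\|^2\le\|f\|_{\mathcal G}\|f\|_*,\qquad \|\ell\|_{\mathcal G}=\|\ell\|\ \text{ for affine }\ell. \tag{4}
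$$

### 2.2 Evolution of the NN function under edge damping

Fix a step and drop its index. Let $r\in\mathbb R^M$ be the residual on the batch, and define

$$
\hat g(u)=\frac1M\sum_{m=1}^Mr_m1_u(x^m)\tilde x^m,\qquad A(u)=\begin{pmatrix}0&\hat g(u)^\top\\ \hat g(u)&0\end{pmatrix}.
$$

The matrix $S$ is block-diagonal with blocks $-N^{-\beta}A(u^i)$. The eigenvalues of $A(u)$ are $\pm|\hat g(u)|$ and zero. With $\gamma^N=\kappa N^{-\beta}$, equation (3) therefore reads

$$
\frac1N\sum_{i=1}^N\Big(\frac{\kappa}{\kappa-|\hat g(u^i)|}-2\Big)_+=\frac dM . \tag{5}
$$

The left side decreases strictly from $\infty$ to $0$ as $\kappa$ runs from $\max_i|\hat g(u^i)|$ to twice that value. So (3) has exactly one solution, and the matrix in (2) is positive definite.

Since $A^3=|\hat g|^2A$, the blocks of $\gamma^N(\gamma^N\mathrm{Id}+S)^{-1}$ are

$$
R(u)=\kappa\big(\kappa\,\mathrm{Id}-A(u)\big)^{-1}=\mathrm{Id}+\frac{\kappa A(u)+A(u)^2}{\kappa^2-|\hat g(u)|^2}. \tag{6}
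$$

As in [1], the push-through identity gives the update of neuron $i$:

$$
z^i=N^{\beta-1}R(u^i)\,s_{\theta^i}(\mathbf x)^\top\xi^N,\qquad \xi^N=\big(B^N+M\gamma^NN^{2\beta-1}\mathrm{Id}\big)^{-1}r, \tag{7}
$$

where $B^N=\frac1N\sum_is_{\theta^i}(\mathbf x)R(u^i)s_{\theta^i}(\mathbf x)^\top$.

**Remark 3 (Mechanism).** Two facts drive the results. First, $|\hat g(u)|=\max_{|v|\le1}\langle r,\psi_{u,v}\rangle_M$. The blocks with the most negative curvature thus belong to the gates that correlate best with the residual, and (6) amplifies those blocks.

Second, $\hat g(u)$ depends on $u$ only through its *activation pattern* $I(u)=\{m:u\cdot\tilde x^m>0\}$. There are finitely many patterns, and each is shared by a positive fraction of the neurons. The amplified update is therefore spread over order $N$ neurons, none of which moves far.

### 2.3 Learning in the overparameterized limit

The limiting NTK is

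$$
B(x,x')=\mathbb E_\mu\big[\sigma_u(x)\sigma_u(x')+1_u(x)1_u(x')\,\tilde x\cdot\tilde x'\big].
$$

Consider a batch with distinct inputs and a residual $r\ne0$. Then $B(\mathbf x,\mathbf x)\succ0$ and $\hat\kappa:=\max_u|\hat g(u)|>0$, and this maximum is attained with positive $\mu$-probability (Appendix A.4). Let $\kappa\in(\hat\kappa,2\hat\kappa)$ solve

$$
\mathbb E_\mu\Big(\frac\kappa{\kappa-|\hat g(u)|}-2\Big)_+=\frac dM, \tag{8}
$$

and define

$$
B_r(x,x')=B(x,x')+\mathbb E_\mu\frac{|\hat g(u)|^2\sigma_u(x)\sigma_u(x')+\psi_{u,\hat g(u)}(x)\psi_{u,\hat g(u)}(x')}{\kappa^2-|\hat g(u)|^2}. \tag{9}
$$

This is the expectation of $s_\theta(x)R(u)s_\theta(x')^\top$ at initialization. The term $\kappa A$ in (6) drops out because $c$ has mean zero.

Put $\mathcal U(r)=B_r(\cdot,\mathbf x)B_r(\mathbf x,\mathbf x)^{-1}r$ and $\mathcal U(0)=0$. Writing $\mathcal U_k$ for this map on batch $k$, the limit dynamics are

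$$
f^*_0=0,\qquad f^*_{k+1}=f^*_k+\mathcal U_k\big(\mathbf y_k-f_k^*(\mathbf x_k)\big). \tag{10}
$$

**Theorem 4 (Learning the Barron ball).** *Under Assumption 2 there is $C_0=C_0(\Lambda)$ with the following property. Let $K\ge1$ and*

$$
C_0K^{22}d\le M\le d^{21/20}.
$$

*With probability at least $1-d^{-1/5}$, each of the first $K$ batches has distinct inputs and*

$$
\min_{k\le K}\|f^*_k-f^\dagger\|\le\tfrac32K^{-1/42}.
$$

*If there is no label noise, the bound holds for the last iterate $f_K^*$.*

The main ingredient is the following description of one step. In it, $p$ is the part of the population residual that has controlled Barron norm, and $j$ collects small errors from earlier steps.

**Proposition 5 (One Newton step).** *There are $\tau_0,C>0$, depending only on $\Lambda$, with the following property. Let $M\le d^{21/20}$ and $\tau:=(d/M)^{1/11}\le\tau_0$. Let $p$ and $j$ be fixed functions with*

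$$
\|p\|\le1,\qquad\|p\|_{\mathcal G}\le1/\tau,\qquad\|j\|\le d^{-1/6}.
$$

*Draw inputs and noise as in Assumption 2 and put $r=p(\mathbf x)+j(\mathbf x)+\boldsymbol\omega$. With probability at least $1-d^{-1/4}$, the inputs are distinct and $\mathcal U(r)=\varphi+\chi$, where $\|\chi\|\le d^{-1/5}$ and:*

*(i) $\|\varphi\|_{\mathcal G}\le C$. Without noise, $\|\varphi\|_{\mathcal G}\le C(\|p\|+\tau)$.*

*(ii) If $\|p\|_*\ge\tau$, then $\Delta:=\|p\|^2-\|p-\varphi\|^2$ is positive and*

$$
\|p\|_*\le\tfrac52\sqrt\Delta,\qquad\|\varphi\|_{\mathcal G}\le4\sqrt\Delta .
$$

**Remark 6 (The training loss does not show the effect).** Every step of (10) fits its batch exactly. In the language of [1], the limiting Newton neural tangent kernel is the identity. The same is true of Gauss–Newton with damping of order $N^{-\beta}$, so the two limits differ only away from the batch. The difference appears in the first step, which is an ordinary full-batch step. By Proposition 5 with $p=f^\dagger$ and $j=0$, that step lowers the squared population error by at least $\frac4{25}\|f^\dagger\|_*^2-3d^{-1/5}$ whenever $\|f^\dagger\|_*\ge\tau$.

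### 2.4 Convergence of the finite-width NN to the limit

**Theorem 7 (Lazy limit).** *Let Assumption 1 hold. Fix $K$ batches, each with distinct inputs, and let $\pi$ be any compactly supported probability measure on $\mathbb R^d$. For the method (2)–(3) and every $k\le K$, the following hold as $N\to\infty$.*

*(a) For a constant $C$ independent of $N$, with probability tending to one,*

$$
|\theta_k^i-\theta_0^i|\le CN^{\beta-1}|\theta_0^i|\qquad\text{for all }i .
$$

*(b) In probability, for all $x,x'$,*

$$
\big\|f^N_{\theta_k}-f^N_{\theta_0}-\nabla_\theta f^N_{\theta_0}\cdot(\theta_k-\theta_0)\big\|\to0,\qquad\frac1N\sum_is_{\theta^i_k}(x)s_{\theta_k^i}(x')^\top\to B(x,x').
$$

*(c) In probability, $\|f^N_{\theta_k}-f_k^*\|\to0$.*

Newton's method applied to the linearized NN has $S_k=0$ and is a kernel method. Linearizing the model before training therefore changes what is learned, although the linearization error along the true trajectory tends to zero.

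### 2.5 Sample complexity of Newton and Gauss–Newton

Applying Theorem 7(c) conditionally on the data transfers Theorem 4 to wide finite NNs.

**Corollary 8.** *Under Assumption 1 and the hypotheses of Theorem 4, the method (2)–(3) satisfies*

$$
\liminf_{N\to\infty}\ \mathbb P\Big(\min_{k\le K}\|f^N_{\theta_k}-f^\dagger\|\le2K^{-1/42}\Big)\ge1-d^{-1/5}.
$$

*Without label noise, the same holds for the last iterate.*

Thus $KM=d\cdot\mathrm{poly}(1/\varepsilon)$ samples give accuracy $\varepsilon$ when $d\ge\mathrm{poly}(1/\varepsilon)$. No method can improve the factor $d$. Indeed, the unit ball contains $v\cdot x$ for every unit vector $v$, and $n$ samples determine $v$ only on an $n$-dimensional subspace.

The next theorem shows that both the residual term and the small damping are needed.

**Theorem 9.** *Let Assumption 1 hold.*

*(a) Let $\pi$ be uniform on $\{\pm1\}^d$. Fix any $K$ batches of inputs, distinct within each batch, and label them without noise by*

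$$
f_U(x)=\frac1{2q+1}\prod_{i\in U}x_i,\qquad|U|=q .
$$

*Let $f^{N,U}$ be the NN after $K$ steps of either Gauss–Newton with arbitrary positive damping, or Newton with damping $\gamma N^{1-2\beta}$ for a fixed $\gamma>0$. Then, as $N\to\infty$,*

$$
\binom dq^{-1}\sum_{|U|=q}\frac{\|f^{N,U}-f_U\|^2}{\|f_U\|^2}\ge1-KM\binom dq^{-1}-o_{\mathbb P}(1).
$$

*(b) Let Assumption 2 hold, and fix $\delta>0$ and $K$. Newton's method with $\gamma_k^N=(1+\delta)\|S_k\|_{\rm op}$ has the limit (10), with (8) replaced by $\kappa=(1+\delta)\hat\kappa$. If $d\to\infty$ with $C_0d\le M\le d^{21/20}$, this limit satisfies $\|f_K^*-Pf_K^*\|\to0$ in probability.*

For example, take $K=(8q+4)^{42}$ in Corollary 8. For $d\ge\mathrm{poly}(q)$, edge damping reaches relative error $1/2$ on each $f_U$ from $d\cdot\mathrm{poly}(q)$ samples. The methods in (a) need $\frac34\binom dq$ samples for that root-mean-square relative error.

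Choosing $q$ of order $1/\varepsilon$ gives the bound $d^{\Omega(1/\varepsilon)}$ in the abstract. Choosing $q=\lceil d^{a}\rceil$ for a small absolute constant $a>0$ gives, for large $d$, a class that Newton learns from at most $d^{1.06}$ samples, while Gauss–Newton needs at least $\exp(d^a)$.

## 3 Conclusions and limitations

The indefinite part of the Hessian is of lower order than the Gauss–Newton matrix, but its extreme eigenvectors identify the neurons that best explain the residual. Damping near the edge of its spectrum turns this information into a greedy step. Newton's method then escapes the sample complexity lower bounds for kernel methods while the NN stays in the lazy regime.

**Limitations.** The results concern samples and make no claim of computational efficiency. We take $N\to\infty$ first and do not quantify the width. A very large width is unavoidable for any lazy method, because the dimension argument of Theorem 9(a), applied to the tangent space at initialization, requires $N(d+2)$ to be at least of order $\binom dq$.

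The proof uses the piecewise linearity of ReLU through Remark 3, so it does not cover the smooth activations assumed in [1]. Fresh batches are needed because one step already interpolates a fixed dataset. The exponents in Theorem 4 are crude, and explicit convex methods [14] have a much better dependence on $\varepsilon$.

## Supplementary material

## A Proof details for the results in Section 2

In Sections A.1–A.3, the constants $C,c>0$ depend only on $\Lambda$. We assume $\tau=(d/M)^{1/11}\le\tau_0$ and $M\le d^{21/20}$, with $\tau_0$ as small as needed. Consequently,

$$
M/d=\tau^{-11}\le d^{1/20},\qquad 1/\tau\le d^{1/220}, \tag{11}
$$

and $d$ is as large as needed. The symbol $o(1)$ denotes a deterministic quantity that tends to zero with $\tau_0$.

We use three standard results.

- *Bernstein's inequality* [21]. For i.i.d. variables of sub-exponential norm at most $C$ and for $t\le1$, the mean of $M$ samples deviates from its expectation by more than $t$ with probability at most $2e^{-cMt^2}$.
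- *The Vapnik–Chervonenkis inequality* [22]. Suppose a class of functions bounded by $T$ takes at most $\Pi$ distinct value vectors on any $M$ points. Then its uniform deviation exceeds $t$ with probability at most $8\Pi e^{-Mt^2/(32T^2)}$.
- *Aronszajn's theorems* [23]. Write $\mathcal H(B_1)$ for the reproducing kernel Hilbert space of a kernel $B_1$. Every $h\in\mathcal H(B_1+B_2)$ splits as $h_1+h_2$, with $h_i\in\mathcal H(B_i)$ and with the squared norms adding up to that of $h$. If $B_1\preceq aB_2$, then $\|h\|^2_{\mathcal H(B_2)}\le a\|h\|^2_{\mathcal H(B_1)}$.

We abbreviate $\mathcal H=\mathcal H(B)$. By the definition of $B$,

$$
\big\|\mathbb E_\mu[a(u)\sigma_u+\psi_{u,b(u)}]\big\|_{\mathcal H}^2\le\mathbb E_\mu\big[a(u)^2+|b(u)|^2\big]. \tag{12}
$$

### A.1 Auxiliary technical results

**Lemma 10.** *With probability at least $1-e^{-d}$, all $f,f'$ of finite $\mathcal G$-norm satisfy*

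$$
|\langle f,f'\rangle_M-\langle f,f'\rangle|\le\tau^5\|f\|_{\mathcal G}\|f'\|_{\mathcal G},\qquad|\langle\boldsymbol\omega,f\rangle_M|\le\tau^5\|f\|_{\mathcal G}.
$$

*Proof.* By linearity it suffices to treat $f=\psi_{u,v}$ and $f'=\psi_{u',v'}$ with unit vectors $v,v'$. At the cost of a factor two, restrict $v,v'$ to a $1/4$-net with at most $9^{d+1}$ points.

Fix two net points. Let $Z$ be either $(v\cdot\tilde x)(v'\cdot\tilde x)$ or $\omega\,v\cdot\tilde x$. Its sub-exponential norm is at most $C$. Put $t=\tau^5/8$, and choose $T=C\log(1/\tau)$ so that $Z'=|Z|1\{|Z|>T\}$ has mean at most $t$. By Bernstein's inequality, the empirical mean of $Z'$ is at most $2t$, except with probability $2e^{-cMt^2}$.

By Sauer's lemma, the functions $1_u1_{u'}Z1\{|Z|\le T\}$ take at most $\Pi=(eM/(d+1))^{2(d+1)}$ value vectors on $M$ points. Their uniform deviation is therefore at most $t$, except with probability $8\Pi e^{-Mt^2/(32T^2)}$.

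On both events, the uniform deviation of $1_u1_{u'}Z$ is at most $4t=\tau^5/2$. We have $Mt^2/T^2\ge cd\tau^{-1}/\log^2(1/\tau)$, while the logarithms of $\Pi$ and of the net size are at most $Cd\log(1/\tau)$. A union bound completes the proof. ∎

**Lemma 11.** *On the sphere, $B=B_{\rm aff}+\tilde B$, where both kernels are positive semidefinite and $\mathcal H(B_{\rm aff})$ consists of affine functions. Moreover:*

*(a) The diagonal $\tilde B(x,x)$ equals a constant $\lambda=d/6+O(1)$. The integral operator $T$ of $\tilde B$ on $L^2(\pi)$ has norm at most $Cd^{-1/2}$.*

*(b) We have $\tilde B(\mathbf x,\mathbf x)=\lambda(\mathrm{Id}+E)$ with $\mathbb E\|E\|_{\rm op}^4\le C(M/d)^4/d$.*

*(c) Every $h\in\mathcal H$ is the sum of an affine function and a function $\tilde h$ with $\|\tilde h\|^2\le Cd^{-1/2}\|h\|_{\mathcal H}^2$. If $\|E\|_{\rm op}\le1$, then also $\|\tilde h\|_M^2\le C\tau^{11}\|h\|^2_{\mathcal H}$.*

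*Proof.* Put $t=x\cdot x'/d$. Then $B=k_1(t)+(dt+1)k_0(t)$, where

$$
k_1(t)=\mathbb E_\mu\,\sigma_u(x)\sigma_u(x'),\qquad k_0(t)=\mathbb E_\mu\,1_u(x)1_u(x').
$$

Conditioning on $\eta$ and expanding in Hermite polynomials shows that $k_0$ and $k_1$ are power series on $[-1,1]$ with nonnegative coefficients. Also $k_1(1)=1$, $k_0(1)=1/2$ and $k_0(0)=\mathbb E\,\Phi(\eta)^2=1/3$, where $\Phi$ is the standard normal distribution function. Hence $B=\sum_na_nt^n$ with

$$
a_n\ge0,\qquad\sum_na_n=\frac{d+3}2,\qquad a_0=O(1),\qquad a_1=\frac d3+O(1).
$$

Define

$$
B_{\rm aff}=a_0+\frac{a_2}d+a_1t,\qquad\tilde B=a_2\Big(t^2-\frac1d\Big)+\sum_{n\ge3}a_nt^n .
$$

Both are positive semidefinite, because $t^2-1/d=d^{-2}\langle xx^\top-\mathrm{Id},\,x'x'^\top-\mathrm{Id}\rangle_{\rm F}$.

(a) Setting $t=1$ gives the value of $\lambda$. By B1, the quadratic form of the first term of $\tilde B$ satisfies

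$$
a_2d^{-2}\big\|\mathbb E[f(x)(xx^\top-\mathrm{Id})]\big\|_{\rm F}^2\le C\|f\|^2/d .
$$

For independent $x,x'\sim\pi$, the variable $\sqrt d\,t$ is sub-Gaussian. So the remaining terms have Hilbert–Schmidt norm at most $Cd(\mathbb Et^6)^{1/2}\le Cd^{-1/2}$.

(b) Since $|\tilde B|\le C(1+dt^2)$, we have $\mathbb E\tilde B(x,x')^4\le C$. The matrix $\lambda E$ has zero diagonal. Expand $\mathbb E\operatorname{tr}(\lambda E)^4$ over closed walks of length four. A walk with four distinct indices contributes

$$
\operatorname{tr}T^4\le\|T\|_{\rm op}^2\|T\|_{\rm HS}^2\le C/d .
$$

There are at most $2M^3$ other walks with a nonzero contribution, and each contributes at most $C$ by Hölder's inequality. Since $M\ge d$, the total is at most $CM^4/d$. Dividing by $\lambda^4$ proves (b).

(c) Aronszajn's decomposition gives $\tilde h$ with $\|\tilde h\|_{\mathcal H(\tilde B)}\le\|h\|_{\mathcal H}$. Now use

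$$
\|\tilde h\|^2\le\|T\|_{\rm op}\|\tilde h\|^2_{\mathcal H(\tilde B)},\qquad\|\tilde h\|_M^2\le M^{-1}\|\tilde B(\mathbf x,\mathbf x)\|_{\rm op}\|\tilde h\|^2_{\mathcal H(\tilde B)}.\qquad∎
$$

The empirical bound in (c) improves when each gate is paired with one direction chosen before the batch is drawn.

**Lemma 12.** *Let $v(\cdot)$ be a deterministic measurable map with $|v(u)|\le1$. For $a=(a_1,a_2)\in L^2(\mu)^2$, with norm $\|a\|_\mu$, put $h_a=\mathbb E_\mu[a_1(u)\sigma_u+a_2(u)\psi_{u,v(u)}]$. Then*

$$
\sup_{\|a\|_\mu\le1}\|h_a-Ph_a\|^2\le Cd^{-1/2},\qquad\mathbb E\sup_{\|a\|_\mu\le1}\|h_a-Ph_a\|_M^2\le Cd^{-1/2}.
$$

*Proof.* The first bound follows from (12) and Lemma 11(c).

For the second, write $(h_a-Ph_a)(x)=\langle a,\Psi(x)\rangle_\mu$, where

$$
\Psi(x)(u)=\big((\sigma_u-P\sigma_u)(x),\ (\psi_{u,v(u)}-P\psi_{u,v(u)})(x)\big).
$$

By B1, an affine function has $L^4(\pi)$-norm at most $C$ times its $L^2(\pi)$-norm. Also $|\sigma_u(x)|\le|u\cdot\tilde x|$ and $|\psi_{u,v}(x)|\le|v\cdot\tilde x|$. Jensen's inequality therefore gives

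$$
\mathbb E\|\Psi(x)\|_\mu^4\le C\,\mathbb E_\mu(1+|u|^4)\le C .
$$

The two suprema in the lemma are the operator norms of $\Sigma=\mathbb E\,\Psi(x)\otimes\Psi(x)$ and of its empirical version $\hat\Sigma$. By independence, $\mathbb E\|\hat\Sigma-\Sigma\|_{\rm HS}^2\le C/M\le C/d$, which proves the second bound. ∎

### A.2 Proof of Proposition 5

*Step 1: The high-probability event.* Let $g(u)=\mathbb E[p(x)1_u(x)\tilde x]$, so that $\|p\|_*=\sup_u|g(u)|$. Put $v(u)=g(u)/\|p\|_*$, or $v=0$ if $\|p\|_*=0$. We work on the event where Lemma 10 holds and

$$
\|E\|_{\rm op}\le\tau^3,\qquad\|j\|_M\le\tau^4,\qquad\sup_{\|a\|_\mu\le1}\|h_a-Ph_a\|_M^2\le\tau^{17}. \tag{13}
$$

By Lemmas 10–12, Markov's inequality and (11), this event fails with probability at most

$$
e^{-d}+Cd^{-4/5}\tau^{-12}+d^{-1/3}\tau^{-8}+Cd^{-1/2}\tau^{-17}\le d^{-1/4}.
$$

On it, $\tilde B(\mathbf x,\mathbf x)$ is invertible, so the inputs are distinct.

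Put $\varrho=\|r\|_M$. Lemma 10 gives $\|p\|_M^2\le\|p\|^2+\tau^3$. Hence $\varrho\le3$, and $\varrho\le\|p\|+\tau$ when there is no noise. Lemma 10 and (13) also give

$$
\sup_u|\hat g(u)-g(u)|\le4\tau^4. \tag{14}
$$

If $r=0$, take $\varphi=\chi=0$; then (14) excludes case (ii). Assume from now on that $r\ne0$.

*Step 2: Splitting the kernel.* Let $t(u)=|\hat g(u)|/\kappa\in[0,1)$. We have

$$
\frac{t^2}{1-t^2}=b(t)\,t^2+\frac12\Big(\frac1{1-t}-2\Big)_+,\qquad0\le b(t)\le\frac43 .
$$

Indeed, $b(t)=1/(1-t^2)$ for $t\le1/2$, and $b(t)t^2=1/(2+2t)$ for $t>1/2$. By (8),

$$
d\nu=\frac Md\Big(\frac1{1-t}-2\Big)_+d\mu
$$

defines a probability measure. It is carried by the set $\{|\hat g(u)|>\hat\kappa/2\}$. On this set write $\psi_u=\psi_{u,\hat g(u)/|\hat g(u)|}$. Then (9) becomes

$$
B_r=\tilde B+B_{\rm aff}+B_{\rm bulk}+B_{\rm top},
$$

where

$$
B_{\rm bulk}=\mathbb E_\mu\,b(t)\big[t^2\sigma_u\otimes\sigma_u+\psi_{u,\hat g/\kappa}\otimes\psi_{u,\hat g/\kappa}\big],\qquad B_{\rm top}=\frac d{2M}\,\mathbb E_\nu\big[\sigma_u\otimes\sigma_u+\psi_u\otimes\psi_u\big].
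$$

Let $\xi=B_r(\mathbf x,\mathbf x)^{-1}r$ and $\zeta=\lambda\xi$. Since $B_r(\mathbf x,\mathbf x)\succeq\lambda(1-\tau^3)\mathrm{Id}$,

$$
\|\zeta\|_M\le2\varrho,\qquad\xi^\top B_r(\mathbf x,\mathbf x)\,\xi\le C\tau^{-11}\varrho^2. \tag{15}
$$

Applying the four kernels to $\xi$, in the order above, splits the update as

$$
\mathcal U(r)=\chi_0+F,\qquad F=\phi_{\rm aff}+\phi_{\rm bulk}+\phi_{\rm top}.
$$

By Lemma 11(a) and (15), $\|\chi_0\|\le Cd^{-1/4}\tau^{-11/2}$. On the batch we have $\chi_0(\mathbf x)=\zeta+E\zeta$, and so

$$
r=F(\mathbf x)+\zeta+E\zeta,\qquad\|F\|_M\le C\varrho. \tag{16}
$$

*Step 3: Empirical progress.* Define

$$
\vartheta=\frac d{2\lambda}=3+o(1),\qquad Q=\mathbb E_\nu\big[\langle\zeta,\sigma_u\rangle_M^2+\langle\zeta,\psi_u\rangle_M^2\big],\qquad\Gamma=\|F\|_M^2+2\vartheta Q .
$$

Since $B_{\rm aff}$ and $B_{\rm bulk}$ are positive semidefinite, $\langle F,\zeta\rangle_M\ge\langle\phi_{\rm top},\zeta\rangle_M=\vartheta Q$. With (16) this yields

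$$
2\langle r,F\rangle_M-\|F\|_M^2\ge\Gamma-C\tau^3\varrho^2. \tag{17}
$$

The left side is at most $\varrho^2$, so $\Gamma\le2\varrho^2$.

For a lower bound on $\Gamma$, note that $\langle r,\psi_u\rangle_M=|\hat g(u)|>\hat\kappa/2$ for $\nu$-almost every $u$. Also $\|\psi_u\|_M\le1+o(1)$ by Lemma 10. Inserting (16) and averaging over $\nu$ gives

$$
\hat\kappa/2\le\sqrt Q+(1+o(1))\|F\|_M+C\tau^3 .
$$

By Cauchy–Schwarz, $\sqrt Q+\|F\|_M\le(1+1/(2\vartheta))^{1/2}\sqrt\Gamma$. Since $2\sqrt{7/6}<2.2$, it follows from (14) that

$$
\|p\|_*\le2.2\sqrt\Gamma+C\tau^3. \tag{18}
$$

*Step 4: The bulk term.* By the definition of $B_{\rm bulk}$,

$$
\phi_{\rm bulk}=\mathbb E_\mu\big[a_1\sigma_u+a_2\psi_{u,\hat g/\kappa}\big],\qquad a_1=b(t)t^2\,\xi\cdot\sigma_u(\mathbf x),\quad a_2=b(t)\,\xi\cdot\psi_{u,\hat g/\kappa}(\mathbf x).
$$

By (15),

$$
\|a\|_\mu^2\le\tfrac43\,\xi^\top B_{\rm bulk}(\mathbf x,\mathbf x)\,\xi\le C\tau^{-11}\varrho^2 .
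$$

We claim that $\phi_{\rm bulk}$ is the sum of an affine function and a function $\chi_1$ with

$$
\|\chi_1\|\le Cd^{-1/4}\tau^{-11/2},\qquad\|\chi_1\|_M\le\begin{cases}C\varrho&\text{if }\|p\|_*<\tau,\\ C\tau^3\varrho&\text{if }\|p\|_*\ge\tau.\end{cases} \tag{19}
$$

In the first case, (12) and $|\hat g|<\kappa$ give $\|\phi_{\rm bulk}\|_{\mathcal H}\le\|a\|_\mu$, and Lemma 11(c) proves the claim.

In the second case, (14) gives $\kappa>\hat\kappa\ge\|p\|_*/2\ge\tau/2$. Write $\phi_{\rm bulk}=h_{a'}+h$, where

$$
a'=\big(a_1,\ \|p\|_*\,a_2/\kappa\big),\qquad h=\mathbb E_\mu\big[a_2\,\psi_{u,(\hat g-g)/\kappa}\big].
$$

Then $\|a'\|_\mu\le2\|a\|_\mu$, and $\|h\|_{\mathcal H}\le8\tau^3\|a\|_\mu$ by (12) and (14). Set $\chi_1=(h_{a'}-Ph_{a'})+\tilde h$, with $\tilde h$ from Lemma 11(c). Lemmas 11(c) and 12, together with (13), give

$$
\|\chi_1\|\le Cd^{-1/4}\|a\|_\mu,\qquad\|\chi_1\|_M\le C\tau^{17/2}\|a\|_\mu .
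$$

This proves (19).

Now define $\varphi=F-\chi_1$ and $\chi=\chi_0+\chi_1$. By (11), $\|\chi\|\le Cd^{-1/4+1/40}\le d^{-1/5}$, as required.

*Step 5: The Barron norm of $\varphi$.* For $b>0$,

$$
\sigma(z-b)=\int_b^\infty z\,1\{z>s\}\,\frac b{s^2}\,ds,\qquad\int_b^\infty\frac b{s^2}\,ds=1 .
$$

Combine this with $\sigma(z)=z+\sigma(-z)$. It follows that every $\sigma_u$, with $u=(w,\eta)$, differs by an affine function from a function of $\mathcal G$-norm at most $|w|$.

Under $\mu$, the variable $d|w|^2+\eta^2$ has mean $d+1$ and is independent of the ray through $u$. The density $d\nu/d\mu$ depends only on that ray. Hence $\mathbb E_\nu|w|^2\le1+1/d$.

We have

$$
\phi_{\rm top}=\vartheta\,\mathbb E_\nu\big[\langle\zeta,\sigma_u\rangle_M\,\sigma_u+\langle\zeta,\psi_u\rangle_M\,\psi_u\big].
$$

The last two observations and Cauchy–Schwarz therefore give a decomposition $\varphi=\phi^\circ+\ell$, with $\ell$ affine and

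$$
\|\phi^\circ\|_{\mathcal G}\le\vartheta\sqrt{(2+1/d)Q}.
$$

By (4) and Lemma 10,

$$
\|\ell\|_{\mathcal G}\le(1+o(1))\|\ell\|_M\le(1+o(1))\big(\|F\|_M+\|\chi_1\|_M+\|\phi^\circ\|_{\mathcal G}\big).
$$

Finally, $\|F\|_M+2\vartheta\sqrt{2Q}\le\sqrt{(1+4\vartheta)\Gamma}$ and $\sqrt{13}<3.7$. Thus

$$
\|\varphi\|_{\mathcal G}\le3.7\sqrt\Gamma+2\|\chi_1\|_M. \tag{20}
$$

*Step 6: Conclusion.* By (19), (20) and $\Gamma\le2\varrho^2$, we have $\|\varphi\|_{\mathcal G}\le C\varrho$. This proves (i).

Suppose now that $\|p\|_*\ge\tau$. Then (18) gives $\Gamma\ge\tau^2/9$. Using (14) and Lemma 10, then (19), and then (17), we obtain

$$
\begin{aligned}
\Delta=2\langle p,\varphi\rangle-\|\varphi\|^2
&\ge2\langle r,\varphi\rangle_M-\|\varphi\|_M^2-C\tau^4\\
&\ge2\langle r,F\rangle_M-\|F\|_M^2-C\tau^3\\
&\ge\Gamma-C\tau^3\ \ge\ (1-C\tau)\Gamma .
\end{aligned}
$$

Inserting this into (18) and (20) proves (ii). ∎

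### A.3 Proof of Theorem 4

*Step 1: Iterating Proposition 5.* The hypothesis gives $\tau\le C_0^{-1/11}K^{-2}$ and $d\ge C_0^{20}K^{440}$. Start from $p_0=f^\dagger$ and $j_0=0$. As long as $\|p_k\|\le1$, apply Proposition 5 conditionally on the earlier batches, and put

$$
p_{k+1}=p_k-\varphi_k,\qquad j_{k+1}=j_k-\chi_k .
$$

Then $f^\dagger-f_k^*=p_k+j_k$. For $C_0$ large, the other hypotheses of the proposition persist, because

$$
\|p_k\|_{\mathcal G}\le1+CK\le1/\tau,\qquad\|j_k\|\le Kd^{-1/5}\le\min\{d^{-1/6},\tfrac12K^{-1/42}\}.
$$

All applications succeed with probability at least $1-Kd^{-1/4}\ge1-d^{-1/5}$. It remains to show that $\|p_k\|^2\le K^{-1/21}$ for some $k\le K$, and for $k=K$ when there is no noise.

*Step 2: The dual norm becomes small.* Suppose $\|p_k\|_*<\tau$ for some $k<K$. Up to the first such time, $\|p_k\|$ decreases by (ii), so the iteration reaches that time. At any such time, (4) gives $\|p_k\|^2\le CK\tau\le1/K$. This settles the noisy case.

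Without noise, (i) also gives $\|p_{k+1}\|^2\le CK\tau\le1/K$ after every such step, provided $C_0$ is large. Every other step decreases $\|p_k\|$. Hence the iteration continues to time $K$, and $\|p_K\|^2\le1/K$.

*Step 3: The dual norm stays large.* Otherwise (ii) applies for all $k<K$, and we follow [18]. Put

$$
e_k=\|p_k\|^2,\qquad b_k=\|p_k\|_{\mathcal G},\qquad\Delta_k=e_k-e_{k+1},\qquad s_k=\Delta_k/e_k .
$$

We may assume $e_K>0$. By (ii), $\|\varphi_k\|_{\mathcal G}\|p_k\|_*\le10\Delta_k$. By (4), $\|p_k\|_*\ge e_k/b_k$. Therefore

$$
b_{k+1}\le b_k(1+10s_k),\qquad e_{k+1}=e_k(1-s_k).
$$

Since $(1+10s)(1-s)^{10}\le1$ on $[0,1]$, we get $b_ke_k^{10}\le b_0e_0^{10}\le1$. Using (ii) again,

$$
s_k\ge\frac4{25}\,\frac{e_k}{b_k^2}\ge\frac4{25}\,e_k^{21}.
$$

It follows that $e_{k+1}^{-21}\ge e_k^{-21}(1+21s_k)\ge e_k^{-21}+3$. Hence $e_K\le K^{-1/21}$. ∎

### A.4 Proof of Theorem 7

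In this section, constants may depend on everything except $N$.

*Step 1: Activation patterns.* Every pattern $I(u)$ is also realized on an open set of parameters, as one sees by lowering the bias slightly. Thus each pattern $I$ of a batch has probability $\mu_I>0$.

Suppose $\sum_m\xi_m1_u(x^m)=0$ for all patterns. Choose $w$ so that the numbers $w\cdot x^m$ are distinct, and vary the bias. This shows $\xi=0$. Since the last coordinate of $\tilde x$ is one, it follows that $B(\mathbf x,\mathbf x)\succ0$, and that $\hat\kappa>0$ whenever $r\ne0$.

*Step 2: Consequences of (a).* Assume (a) at time $k$, and write $\delta_N=CN^{\beta-1}$ for the factor in it. Define

$$
b_i(x)=1\big\{|u_0^i\cdot\tilde x|\le\delta_N|\theta_0^i||\tilde x|\big\},\qquad W_N(x)=\frac1N\sum_i(1+|\theta_0^i|^2)\big(\delta_N+b_i(x)\big).
$$

For each $x$ we have $u_0^i\cdot\tilde x\ne0$ almost surely. Jensen's inequality and dominated convergence give $\mathbb EW_N(x)^2\to0$ for every $x$, and $\mathbb E\|W_N\|^2\to0$.

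The gate of neuron $i$ at $x$ is unchanged unless $b_i(x)=1$. Omitting the index $i$, the linearization error of this neuron is

$$
(c_k-c_0)\big(\sigma_{u_k}(x)-\sigma_{u_0}(x)\big)+c_0\big[\sigma_{u_k}(x)-\sigma_{u_0}(x)-1_{u_0}(x)(u_k-u_0)\cdot\tilde x\big].
$$

Its absolute value is at most $|\tilde x||\theta_0^i|^2\delta_N(\delta_N+b_i(x))$. Summing with the factor $N^{-\beta}$ bounds the linearization error of the NN by $C|\tilde x|W_N(x)$. Similarly,

$$
|s_{\theta_k^i}(x)-s_{\theta_0^i}(x)|\le C|\tilde x||\theta_0^i|\big(\delta_N+b_i(x)\big).
$$

These bounds and the law of large numbers prove (b).

They also allow us to replace $\theta_k^i$ by $\theta_0^i$ in averages over one pattern of batch $k$. Hence the fraction $\mu_I^N$ of neurons with pattern $I$ at time $k$ tends to $\mu_I$ in probability. Likewise,

$$
\frac1N\sum_{i:\,I(u_k^i)=I}s_{\theta_0^i}(\cdot)^\top s_{\theta_k^i}(x^m)\ \longrightarrow\ \mathbb E\big[1\{I(u)=I\}\,s_\theta(\cdot)^\top s_\theta(x^m)\big] \tag{21}
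$$

in $L^2(\pi)$, in probability.

*Step 3: Propagating (a).* Statement (a) is trivial for $k=0$. Assume it at time $k$, and suppose $S_k\ne0$, since otherwise the step is zero. The matrix $R(u)$ takes a single value $R_I$ on each pattern. Equation (5) implies

$$
\tfrac12\mathrm{Id}\preceq R_I\preceq\Big(2+\frac d{M\mu_I^N}\Big)\mathrm{Id}. \tag{22}
$$

By Steps 1 and 2, the matrices $R_I$ and $(B^N)^{-1}$ are bounded by a constant with probability tending to one. So is the residual $r^N$, by (a), (b) and the bound $\mathbb Ef^N_{\theta_0}(x)^2\le C|\tilde x|^2N^{1-2\beta}$. Formula (7) now gives

$$
|z_k^i|\le CN^{\beta-1}|\theta_0^i|\,|r^N|,
$$

which proves (a) at time $k+1$.

*Step 4: Identifying the limit.* Apply (b) at times $k$ and $k+1$, and then (7) and (21). In $L^2(\pi)$ this gives

$$
f^N_{\theta_{k+1}}-f^N_{\theta_k}=\sum_I\mathbb E\big[1\{I(u)=I\}\,s_\theta(\cdot)R_I\,s_\theta(\mathbf x)^\top\big]\xi^N+o_{\mathbb P}(1), \tag{23}
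$$

where the expectation is over $\theta$ only and $|\xi^N|\le C|r^N|$.

We prove (c) by induction, simultaneously for all $\pi$. It holds for $k=0$ because $\beta>1/2$. Taking point masses for $\pi$, statement (c) at time $k$ gives $r^N\to r=\mathbf y_k-f_k^*(\mathbf x_k)$ in probability. If $r=0$, the increment tends to zero, as required.

Let $r\ne0$. Equations (5) and (8) both have the form

$$
\sum_I\alpha_I\Big(\frac\kappa{\kappa-|\hat g_I|}-2\Big)_+=\frac dM,
$$

with $\alpha_I=\mu_I^N$ and $\alpha_I=\mu_I$, respectively. The left side is jointly continuous on $\{\kappa>\max_I|\hat g_I|\}$, and it decreases strictly in $\kappa$ wherever it is positive. So the solution of (5) converges in probability to the solution of (8), which exceeds $\hat\kappa$.

Consequently, each $R_I$ converges, $B^N\to B_r(\mathbf x,\mathbf x)$, and $M\gamma^NN^{2\beta-1}=M\kappa N^{\beta-1}\to0$. The right side of (23) therefore tends to $\mathcal U_k(r)$. ∎

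### A.5 Proof of Theorem 9

Steps 2 and 3 of the last proof, and formula (23), use the damping rule only through the bounds $\frac12\mathrm{Id}\preceq R_I\preceq C\,\mathrm{Id}$. These bounds hold for all three methods considered here:

- Gauss–Newton has $R_I=\mathrm{Id}$.
- The damping $\gamma N^{1-2\beta}$ gives $R_I=\mathrm{Id}+O_{\mathbb P}(N^{\beta-1})$.
- The damping $(1+\delta)\|S_k\|_{\rm op}$ gives $\frac12\mathrm{Id}\preceq R_I\preceq(1+1/\delta)\mathrm{Id}$.

*(a)* By (23), the distance from $f^{N,U}$ to the space

$$
V=\operatorname{span}\{B(\cdot,x_k^m):k<K,\ m\le M\}
$$

tends to zero in probability. This space has dimension at most $KM$ and does not depend on $U$. The functions $f_U/\|f_U\|$ are orthonormal. Applying Bessel's inequality to each vector of an orthonormal basis of $V$ shows that the squared norms of their projections onto $V$ sum to at most $KM$. This proves (a).

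*(b)* Step 4 of the last proof identifies the limit, since $\kappa=(1+\delta)\hat\kappa$ is continuous in $r$. For this choice, $|\hat g|^2/(\kappa^2-|\hat g|^2)\le1/(2\delta)$, so

$$
B\preceq B_r\preceq\Big(1+\frac1{2\delta}\Big)B .
$$

With probability tending to one as $d\to\infty$, Lemma 10 and the bound $\|E\|_{\rm op}\le1/2$ hold for all $K$ batches. On this event, each step satisfies

$$
\|\mathcal U(r)\|_{\mathcal H}^2\le C_\delta\,r^\top B_r(\mathbf x,\mathbf x)^{-1}r\le C_\delta\tau^{-11}\|r\|_M^2 .
$$

By Lemma 11(c) and (11), $\mathcal U(r)=\ell+\tilde h$, with $\ell$ affine and

$$
\|\tilde h\|\le C_\delta d^{-1/5}\|r\|_M,\qquad\|\tilde h\|_M\le C_\delta\|r\|_M .
$$

Since $\mathcal U(r)$ interpolates $r$, Lemma 10 gives $\|\ell\|\le2\|\ell\|_M\le C_\delta\|r\|_M$.

Let $r_k$ be the residual at step $k$. Given the earlier batches, $\|r_k\|_M^2$ has mean at most $\|f^\dagger-f_k^*\|^2+1$. By induction and Markov's inequality, $\|f_k^*\|$ and $\|r_k\|_M$ are bounded in probability as $d\to\infty$, for each $k<K$. Hence, on the event above,

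$$
\|f_K^*-Pf_K^*\|\le C_\delta\,d^{-1/5}\sum_{k<K}\|r_k\|_M,
$$

and the right side tends to zero in probability. ∎
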